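# Variance Suppression at the Optimal Rate $\log^2T/T$ for Sharpness-Aware Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) builds its adversary from an estimate of the population gradient. Li and Giannakis (2023) use a moving average for this estimate, and their theorem bounds its mean square error (MSE) by $O(T^{-1/6})$ in a run of $T$ iterations. Recursive variance reduction gives $O(T^{-1/2})$. We show that a dyadic estimator attains $O(\log^2T/T)$ at *every* iteration, with the same descent step and, in expectation, no more gradient evaluations than SAM. The rate holds for convex losses and for nonconvex losses with a local error bound. The latter include almost every linear tilt of a loss whose gradient grows at infinity. We also prove a matching lower bound: no scheme can remove the factor $\log^2T$, even on well-conditioned strongly convex problems.

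## 1 Introduction

SAM promotes flat minima by descending along the gradient at an adversarially perturbed model (Foret et al., 2021). The perturbation comes from one minibatch, so it may fail to increase the loss on other data. Li and Giannakis (2023) call this a *friendly adversary*. Their method, VaSSO, replaces the minibatch gradient by an exponential moving average (EMA). Their main theorem bounds the MSE of this average at each iteration, and stability of the adversary follows from that bound.

How far can the variance be suppressed? SAM spends $T$ gradient evaluations on its adversaries. Spent at a single point, they would give MSE $\sigma^2/T$. We show that nearly this accuracy is available at all $T$ iterates, and we determine the price up to constants. Our contributions are as follows.

- **A bound on the trajectory.** Under convexity or a local error bound, the truncated quadratic variation of the iterates is $O(1)$ on every dyadic time scale. Saddles, multiple minima, and manifolds of minima are allowed.
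- **Nearly parametric variance suppression.** On these losses, $N$ expected evaluations give MSE $O(\log^2T/N)$ at every iteration. Under only the assumptions of Li and Giannakis, the same estimator gives $O(T^{1/4}/N)$ at every iteration.
- **Optimality.** For every budget $N\ge T$, every scheme has worst-case MSE $\Omega(\log^2T/N)$. This holds even if it reuses minibatches, queries arbitrary points, and answers after training ends.

The table compares MSE guarantees at SAM's total cost. Assumptions 1–3 are those of Li and Giannakis.

| Estimator | Conditions | MSE |
|---|---|---|
| EMA (Li and Giannakis, 2023) | Assumptions 1–3 | $O(T^{-1/6})$ |
| EMA (Li et al., 2025) | also bounded gradients | $O(T^{-1/3})$ |
| Recursive differences, applied to SAM (Section 2.1) | Assumptions 1–3 | $O(T^{-1/2})$ |
| This work | Assumptions 1–3 | $O(T^{-3/4})$ |
| **This work** | Assumptions 1–4 | $\Theta(\log^2T/T)$ |

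**Notation.** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\eta_0,\rho_0$ and the parameters in the assumptions. They do not depend on $T$, the target accuracy, or the dimension. Throughout, $T\ge2$ and $J:=\lceil\log_2T\rceil$.

## 2 The known, the good, and the challenge of variance suppression

This section reviews existing guarantees, gives the trajectory bound behind our rate, and shows why an EMA cannot reach that rate.

### 2.1 The known

Let $g(x;\xi)$ be the stochastic gradient of $f$ on an i.i.d. minibatch $\xi$.

**Assumption 1 (lower bounded loss).** $f\ge f^*$. Write $\Delta:=f(x_0)-f^*$.

**Assumption 2 (smoothness).** Each $g(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 3 (bounded variance).** For all $x$, $\mathbb E g(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

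Given a slope $d_t$, the generic SAM iteration is

$$\epsilon_t=\rho\frac{d_t}{\|d_t\|},\qquad z_t=x_t+\epsilon_t,\qquad x_{t+1}=x_t-\eta\,g(z_t;\xi_t),\tag{1}$$

for $t=0,\dots,T-1$, with $\epsilon_t=0$ if $d_t=0$. We take

$$\eta=\frac{\eta_0}{\sqrt T}\le\frac2{3L},\qquad \rho\le\frac{\rho_0}{T^{1/4}}.\tag{2}$$

This includes the choice $\rho=\rho_0/\sqrt T$ of Li and Giannakis. The larger radius appears in Andriushchenko and Flammarion (2022). Let $Q$ count the gradient evaluations spent on slopes. SAM and VaSSO both have $Q=T$.

**Moving averages.** VaSSO sets $d_t=(1-\theta)d_{t-1}+\theta g(x_t;\xi_t)$. Theorem 2 of Li and Giannakis (2023) states that

$$\mathbb E\|d_t-\nabla f(x_t)\|^2\le\theta\sigma^2+O\Big(\frac{(1-\theta)^2\sigma^2}{\theta^2\sqrt T}\Big),$$

which is $O(T^{-1/6})$ for the best $\theta$. With bounded gradients, Li et al. (2025) improve the second term to $O(\theta^{-2}T^{-1})$, which yields $O(T^{-1/3})$. The EMA analysis of F-SAM gives the same order (T. Li et al., 2024).

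**Recursive differences.** SARAH, SPIDER and STORM correct an estimate with gradient differences at consecutive iterates (Nguyen et al., 2017; Fang et al., 2018; Cutkosky and Orabona, 2019). For such recursions, the cost of squared error $\tau$ scales as path length divided by $\tau$; see Gokhale et al. (2026) for a general formulation. The path length of (1) is typically of order $\eta T\asymp\sqrt T$. A budget of order $T$ therefore gives $\tau\asymp T^{-1/2}$.

### 2.2 The good

Path length ignores cancellation between noisy steps. We measure motion at time scale $k$ by

$$V(k):=\sum_{i=0}^{\lfloor T/k\rfloor-1}\mathbb E\,\varphi\big(x_{(i+1)k}-x_{ik}\big),\qquad \varphi(y):=\min\{L^2\|y\|^2,\,4\sigma^2\}.$$

By Assumptions 2 and 3, $\varphi(x-y)$ bounds the variance of $g(x;\xi)-g(y;\xi)$.

**Assumption 4 (geometry).** At least one of the following holds.

(a) $f$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.

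(b) The stationary set $S=\{x:\nabla f(x)=0\}$ is nonempty, and there are $\mu,\gamma>0$ such that

$$\mu\operatorname{dist}(x,S)\le\|\nabla f(x)\|\quad\text{whenever }\|\nabla f(x)\|\le\gamma.$$

Moreover, either $\nabla^2f$ is $M$-Lipschitz, or distinct points of $S$ are at least $r_0>0$ apart.

Part (b) is a local error bound in the style of Luo and Tseng (1993). It covers Polyak–Łojasiewicz losses with Lipschitz Hessian (Karimi et al., 2016), but it does not require stationary points to be minima. It is also generic in the following sense.

**Proposition 1 (Genericity).** *Suppose that Assumptions 1–3 hold and $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. Then for Lebesgue-almost every $a$, the loss $f(x)-\langle a,x\rangle$ with stochastic gradient $g-a$ satisfies Assumptions 1–4.*

For example, any smooth Lipschitz loss plus weight decay meets the growth condition.

**Theorem 1 (Variation of the trajectory).** *Suppose that Assumptions 1–3 and (2) hold, and that each $d_t$ is computed before $\xi_t$ is drawn. Then for every power of two $k\le T$,*

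$$V(k)\lesssim1+\min\{k/\sqrt T,\;T/k\}.$$

*If Assumption 4 also holds, then $V(k)\lesssim1$.*

The second bound is the main ingredient. Summing the norms of the gradient steps allows a drift of order $T^{1/4}$. Under Assumption 4(b), we show that most of this drift cancels. Motion normal to $S$ telescopes, and motion along $S$ is a martingale up to a summable remainder.

### 2.3 The challenge: moving averages stall

The zero slope already has time-averaged MSE $O(T^{-1/2})$, because the iterates approach stationarity (Lemma 1). To certify an informative slope, one needs a smaller error. No tuning of the EMA provides it.

**Proposition 2 (Limit of the EMA).** *Let $f(x)=x^2/2$ and $g(x;\zeta)=x+\zeta$, where $\zeta$ is a uniform sign. Run VaSSO from deterministic $x_0,d_{-1}$, with $\eta=\eta_0/\sqrt T$ and $\rho=\rho_0/\sqrt T$. For large $T$, every $\theta\in(0,1)$ and every $t\ge1/\eta$ give*

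$$\mathbb E|d_t-\nabla f(x_t)|^2\ge\eta/64.$$

A short averaging window is noisy, and a long one is stale. This suggests using all time scales together.

## 3 Dyadic variance suppression (DyVaS)

We first define the estimator and establish its accuracy and stability. We then discuss convergence, tuning, and memory.

### 3.1 Algorithm design and stability analysis

For $1\le t<T$, let $2^{j(t)}$ be the largest power of two dividing $t$. Call $j(t)$ the *level* of $t$, and call $t^-:=t-2^{j(t)}$ its *parent*. Fix a target MSE $\tau\in(0,\sigma^2]$, and set

$$w_j:=\frac1{3J}+\frac{2^{-|j-j_*|/2}}{18},\qquad j_*:=\big\lfloor\tfrac34\log_2T\big\rfloor.$$

These weights satisfy $\sum_{j=0}^{J-1}w_j\le2/3$. Let $d_0$ average $\lceil3\sigma^2/\tau\rceil$ stochastic gradients at $x_0$. For $t\ge1$, set

$$\boxed{\ \textbf{DyVaS:}\qquad d_t=d_{t^-}+c_t,\qquad b_t=\frac{\varphi(x_t-x_{t^-})}{w_{j(t)}\,\tau}\ }\tag{3}$$

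where the correction $c_t$ is formed on fresh minibatches:

- If $b_t\ge1$, it is the average of $\lceil b_t\rceil$ independent copies of $g(x_t;\xi)-g(x_{t^-};\xi)$.
- If $b_t<1$, then with probability $b_t$ it is one such copy divided by $b_t$. Otherwise it is zero.

The model is then updated by (1), with a fresh $\xi_t$.

The design combines known ideas. Nested and tree-structured differences are used by Zhou et al. (2018), Asi et al. (2021), Woodruff et al. (2022), and Arora et al. (2023). Gokhale et al. (2026) scale the budget with the observed displacement. The new rate comes from Theorem 1.

**Theorem 2 (Variance suppression).** *Suppose that Assumptions 1–3 and (2) hold. For every $\tau\in(0,\sigma^2]$, DyVaS satisfies*

$$\max_{0\le t<T}\mathbb E\|d_t-\nabla f(x_t)\|^2\le\tau,\qquad \mathbb EQ\le\frac4\tau\Big(\sigma^2+\sum_{j=0}^{J-1}\frac{V(2^j)}{w_j}\Big).$$

*Under Assumption 4, this gives $\mathbb EQ\lesssim\log^2T/\tau$. Without it, $\mathbb EQ\lesssim T^{1/4}/\tau$.*

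*In particular, under Assumption 4 and for large $T$, a suitable $\tau$ gives $\mathbb EQ\le T$ and*

$$\max_{0\le t<T}\mathbb E\|d_t-\nabla f(x_t)\|^2=O\Big(\frac{\log^2T}{T}\Big).$$

Given $\tau$, the algorithm does not need to know whether Assumption 4 holds. Its accuracy is always guaranteed, and its cost adapts to the loss.

For stability, Li and Giannakis define $\mathcal L_t(v):=\max_{\|\epsilon\|\le\rho}f(x_t)+\langle v,\epsilon\rangle$. They call a slope $v$ *$\delta$-stable* if $\mathbb E|\mathcal L_t(v)-\mathcal L_t(\nabla f(x_t))|\le\delta$. This criterion compares only norms, so we also bound the loss that the adversary attains.

**Corollary 1 (Stability).** *In the setting of Theorem 2, every $d_t$ is $\rho\sqrt\tau$-stable, and*

$$\mathbb E\Big[\max_{\|\epsilon\|\le\rho}f(x_t+\epsilon)-f(x_t+\epsilon_t)\Big]\le2\rho\sqrt\tau+L\rho^2.$$

Under Assumption 4 and at SAM's cost, the stability is $O(\rho\log T/\sqrt T)$. Theorem 3 of Li and Giannakis gives $O(\rho T^{-1/12})$ for the best $\theta$. With their radius $\rho=\rho_0/\sqrt T$, our inner maximization error is $O(\rho^2\log T)$. This is within one logarithm of the bound $L\rho^2$ for linearization with the exact gradient.

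### 3.2 Additional perspectives

**Convergence.** By Lemma 1, the time averages of $\mathbb E\|\nabla f(x_t)\|^2$ and $\mathbb E\|\nabla f(z_t)\|^2$ are $O(T^{-1/2})$, as for SAM and VaSSO.

**A fixed budget without tuning.** Rule (3) uses $L$ and $\sigma$, and its cost is random. Neither feature is needed for a time-averaged guarantee. Let $k_0$ be the power of two in $[4J,8J)$, and let $d_0$ average $\lfloor T/2\rfloor$ gradients. At positive multiples $t$ of $k_0$, set $d_t=d_{t^-}+c_t$, where $c_t$ averages $2^{j(t)}/k_0$ differences. At other times, set $d_t=d_{t-1}$.

**Corollary 2 (Fixed budget).** *This variant always has $Q\le T$. Under Assumptions 1–4 and (2),*

$$\frac1T\sum_{t<T}\mathbb E\|d_t-\nabla f(x_t)\|^2=O\Big(\frac{\log^2T}T\Big).$$

**Memory.** It suffices to store $(x_s,d_s)$ for the current time and its ancestors, which is at most $J+1$ pairs.

## 4 A matching lower bound

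One logarithm in Theorem 2 comes from adding the errors of $J$ levels. The other comes from dividing the budget among them. We now show that both are necessary.

Let $\xi_0,\xi_1,\dots$ be i.i.d. minibatches, of which the first $T$ drive the descent. A *scheme* is any randomized procedure that observes the iterates and evaluates $g(y;\xi_i)$ at adaptively chosen $y$ and $i$. It may choose any perturbations with $\|\epsilon_t\|\le\rho$. It may also wait until the end of the run to output $d_0,\dots,d_{T-1}$.

**Theorem 3 (Optimality).** *Fix $L,\sigma,\eta_0,\rho_0>0$. There are $c,T_0>0$ such that the following holds for $T\ge T_0$, $N\ge T$, $\eta=\eta_0/\sqrt T$ and $\rho\le\rho_0/\sqrt T$. There is a family of problems satisfying Assumptions 1–3, in which every minibatch loss is $L/4$-strongly convex and $x_0$ minimizes $f$. Every scheme with $\mathbb EQ\le N$ throughout this family satisfies, on some member,*

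$$\frac1T\sum_{t<T}\mathbb E\|d_t-\nabla f(x_t)\|^2\ge c\,\frac{\log^2T}N.$$

These problems satisfy both parts of Assumption 4 with constants independent of $T$. Hence, under the schedule of Li and Giannakis, the dimension-free minimax MSE on either class is $\Theta(\log^2T/N)$ for all $N\ge T$. This holds both for the maximum and for the average over iterations.

The proof hides an unknown matrix $A$ in the Hessian. Tracking the gradient then requires estimating $A\bar u_t$ along a damped random walk $\bar u_t$. The normalized singular values of this walk are at least of order $1/k$ for $k\ge\sqrt T$. Any allocation of queries pays the square of their sum.

## 5 Other related works

**Multilevel estimation.** Allocating samples across levels is the principle of multilevel Monte Carlo, whose critical case has a squared logarithm in its upper bound (Heinrich, 2001; Giles, 2008). Random inclusion with inverse-probability weights follows Rhee and Glynn (2015). Our trace inequality parallels singular-value lower bounds for private linear queries and continual counting (Li and Miklau, 2013; Henzinger et al., 2023). Here it is applied to adaptive gradient queries.

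**Changing the descent step.** ROOT-SGD obtains $O(1/T)$ rates on strongly convex problems by descending along a variance-reduced estimate (C. J. Li et al., 2022). This suppresses the fluctuations of the iterates. We keep the minibatch descent step of SAM and VaSSO, so those fluctuations must be tracked.

**SGD near stationary sets.** Katzenberger (1991) and Z. Li et al. (2022) derive diffusion limits along a manifold of minima. Our normal and tangential decomposition draws on that picture, but it is nonasymptotic and holds from any initialization. Lemma 2 is related to the equivalence of error bounds and the Morse–Bott property near minima (Rebjock and Boumal, 2024). In the convex case, we use a past iterate as comparator, following Shamir and Zhang (2013).

**Limitations.** The cost is amortized, so some iterations use large batches. The $\log^2T$ upper bound is proved under Assumption 4, and the constants in Proposition 1 depend on the tilt. The lower bound concerns MSE and uses a dimension that grows with $T$. We report no experiments and make no claim about test accuracy.

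## 6 Concluding remarks

On convex losses and on nonconvex losses with a local error bound, SAM's trajectory has bounded truncated quadratic variation at every dyadic scale. Its population gradient can therefore be tracked with MSE $O(\log^2T/T)$ at every iteration, within SAM's expected total cost. Theorem 3 shows that this rate is optimal up to a constant.

## Appendix A: Missing proofs

### A.1 Useful lemmas

Write

$$\omega_t:=g(z_t;\xi_t)-\nabla f(z_t),\qquad \Gamma(s,k):=\eta\sum_{t=s}^{s+k-1}\mathbb E\|\nabla f(z_t)\|^2.$$

When $d_t$ is computed before $\xi_t$ is drawn, the $\omega_t$ are martingale differences with conditional second moments at most $\sigma^2$.

**Lemma 1.** *Under the hypotheses of the first part of Theorem 1,*

$$\eta\sum_{t<T}\mathbb E\big[\|\nabla f(x_t)\|^2+\|\nabla f(z_t)\|^2\big]\le G:=6\Delta+3L^2\eta_0\rho_0^2+3L\eta_0^2\sigma^2.$$

*Moreover, for $0\le l\le k$ and $s+k\le T$,*

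$$\mathbb E\|x_{s+l}-x_s\|^2\le2\eta k\,\Gamma(s,k)+2\eta^2\sigma^2k.\tag{4}$$

*Proof.* Use smoothness and

$$2\langle\nabla f(x_t),\nabla f(z_t)\rangle\ge\|\nabla f(x_t)\|^2+\|\nabla f(z_t)\|^2-L^2\rho^2$$

to obtain

$$\mathbb E[f(x_{t+1})-f(x_t)]\le-\frac\eta2\mathbb E\|\nabla f(x_t)\|^2-\frac{\eta(1-L\eta)}2\mathbb E\|\nabla f(z_t)\|^2+\frac{\eta L^2\rho^2+L\eta^2\sigma^2}2.$$

Summing, with $1-L\eta\ge1/3$ and $\eta T\rho^2\le\eta_0\rho_0^2$, proves the first claim.

For (4), write $x_{s+l}-x_s=-\eta\sum\nabla f(z_t)-\eta\sum\omega_t$. Apply Cauchy–Schwarz to the first sum and martingale orthogonality to the second. ∎

**Lemma 2.** *Under Assumption 4(b), there are a constant $\kappa$ and orthogonal projections $\Pi_p$, $p\in S$, such that for all $p,q\in S$ and all $x$,*

$$\|(I-\Pi_p)\nabla f(x)\|\le\kappa\|x-p\|^2,\qquad\|\Pi_p(q-p)\|\le\kappa\|q-p\|^2,\qquad\|\Pi_p-\Pi_q\|\le\kappa\|q-p\|.$$

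*Proof.* If $S$ is $r_0$-separated, take $\Pi_p=I$ and $\kappa=1/r_0$.

Otherwise, let $\Pi_p$ project onto the range of $H_p:=\nabla^2f(p)$. Taylor's theorem gives

$$\|\nabla f(x)-H_p(x-p)\|\le\tfrac M2\|x-p\|^2.\tag{5}$$

This proves the first inequality.

We claim that every nonzero eigenvalue $\lambda$ of $H_p$ satisfies $|\lambda|\ge\mu$. Let $e$ be a unit eigenvector, put $x=p+he$ with $h>0$, and let $q\in S$ be nearest to $x$. Then $\|q-p\|\le2h$, so (5) at $q$ gives $|\lambda\langle e,q-p\rangle|\le2Mh^2$. Hence

$$\operatorname{dist}(x,S)\ge\langle e,x-q\rangle\ge h-2Mh^2/|\lambda|.$$

Also $\|\nabla f(x)\|\le|\lambda|h+Mh^2/2$. Applying the error bound and letting $h\to0$ proves the claim.

Thus the pseudoinverse satisfies $\|H_p^+\|\le1/\mu$. For any $q\in S$, (5) gives

$$\|\Pi_p(q-p)\|=\|H_p^+H_p(q-p)\|\le\frac M{2\mu}\|q-p\|^2.$$

Finally, $\Pi_p(I-\Pi_q)=H_p^+(H_p-H_q)(I-\Pi_q)$ has norm at most $M\|p-q\|/\mu$. The same holds with $p$ and $q$ exchanged. Since $\Pi_p-\Pi_q=\Pi_p(I-\Pi_q)-(I-\Pi_p)\Pi_q$, the choice $\kappa=\max\{M/2,2M/\mu\}$ works. ∎

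### A.2 Proof of Theorem 1

**General case.** Summing (4) over blocks gives $V(k)\le2L^2(\eta kG+\eta_0^2\sigma^2)$. Since $\varphi\le4\sigma^2$, we also have $V(k)\le4\sigma^2T/k$. Together these prove the first bound.

**Under Assumption 4(a).** Convexity and smoothness give, for any $y$,

$$\langle\nabla f(z_t),z_t-y\rangle\ge f(z_t)-f(y),\qquad\langle\nabla f(z_t),x_t-z_t\rangle\ge f(x_t)-f(z_t)-L\rho^2/2.$$

Thus, for square-integrable $y$ determined before $\xi_t$ is drawn,

$$\mathbb E\|x_{t+1}-y\|^2\le\mathbb E\|x_t-y\|^2-2\eta\,\mathbb E[f(x_t)-f(y)]+h_t,\tag{6}$$

where $h_t:=\eta L\rho^2+\eta^2(\mathbb E\|\nabla f(z_t)\|^2+\sigma^2)$. By Lemma 1, $H:=\sum_{t<T}h_t\lesssim1$.

Put $a_t:=2\eta\,\mathbb E[f(x_t)-f(x^*)]\ge0$. Taking $y=x^*$ in (6) gives

$$\mathbb E\|x_l-x^*\|^2+\sum_{t<l}a_t\le D^2+H\qquad(l\le T).\tag{7}$$

Next, fix $y=x_t$ and sum (6) over the following $l$ steps. Since $f\ge f(x^*)$,

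$$\mathbb E\|x_{t+l}-x_t\|^2\le la_t+\sum_{r=t}^{t+l-1}h_r.$$

For $i\ge1$ and $(i-1)k\le t<ik$, compare both $x_{ik}$ and $x_{(i+1)k}$ with $x_t$. This yields

$$\mathbb E\|x_{(i+1)k}-x_{ik}\|^2\le6ka_t+4\sum_{r=(i-1)k}^{(i+1)k-1}h_r.$$

Average over the $k$ choices of $t$, then sum over $i\ge1$. By (7), the total is at most $6(D^2+H)+8H$. The block $i=0$ contributes at most $4D^2+2H$, again by (7). Therefore $V(k)\le L^2(10D^2+16H)$.

**Under Assumption 4(b).** Let $n$ be the smallest power of two with $n\ge\sqrt T$, so that $\eta_0\le\eta n\le2\eta_0$. The general bound handles $k\le n$. Every larger dyadic $k$ is a multiple of $n$.

*Step 1: block estimates.* Put $X_i:=x_{in}$ for $0\le i\le\lfloor T/n\rfloor$. For $i<\lfloor T/n\rfloor$, define

$$B_i:=\{in,\dots,(i+1)n-1\},\qquad E_i:=\Gamma(in,n)+\eta^2n+\rho^2.$$

There are at most $\sqrt T$ blocks, so $\sum_iE_i\le G+\eta_0^2+\rho_0^2$. By (4),

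$$\mathbb E\|X_{i+1}-X_i\|^2+\max_{t\in B_i}\mathbb E\|z_t-X_i\|^2\lesssim E_i.\tag{8}$$

Average $\|\nabla f(X_i)\|^2\le2\|\nabla f(z_t)\|^2+2L^2\|z_t-X_i\|^2$ over $t\in B_i$. Using $\eta n\ge\eta_0$, (8), and smoothness, we get

$$\mathbb E\|\nabla f(X_i)\|^2+\mathbb E\|\nabla f(X_{i+1})\|^2\lesssim E_i.\tag{9}$$

*Step 2: decomposition.* Call $i$ *good* if $\|\nabla f(X_i)\|\le\gamma$. For good $i$, let $p_i$ be the lexicographically first nearest point of $S$ to $X_i$, and set $\Pi_i:=\Pi_{p_i}$ and $r_i:=\Pi_i(X_i-p_i)$. For other $i$, set $\Pi_i:=I$ and $r_i:=0$. In both cases, $\|r_i\|\le\|\nabla f(X_i)\|/\mu$.

Define $m_i$ and $R_i$ by

$$m_i:=-\eta(I-\Pi_i)\sum_{t\in B_i}\omega_t,\qquad X_{i+1}-X_i=(r_{i+1}-r_i)+m_i+R_i.\tag{10}$$

Since $\Pi_i$ is known at the start of $B_i$, the $m_i$ are martingale differences with $\mathbb E\|m_i\|^2\le\eta^2\sigma^2n$. By (8) and (9), the quantity

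$$W_i:=\|\nabla f(X_i)\|+\|\nabla f(X_{i+1})\|+\|X_{i+1}-X_i\|+\|m_i\|$$

satisfies $\mathbb EW_i^2\lesssim E_i$.

*Step 3: the remainder is of second order.* If $i$ or $i+1$ is not good, then $W_i>\gamma$. In that case (10) gives $\|R_i\|\lesssim W_i\le W_i^2/\gamma$.

If both are good, substituting the definitions gives

$$R_i=-\eta(I-\Pi_i)\sum_{t\in B_i}\nabla f(z_t)+\Pi_i(p_{i+1}-p_i)+(\Pi_i-\Pi_{i+1})(X_{i+1}-p_{i+1}).$$

By the error bound, each of $\|X_i-p_i\|$, $\|X_{i+1}-p_{i+1}\|$ and $\|p_{i+1}-p_i\|$ is $O(W_i)$. Applying the three inequalities of Lemma 2 to the three terms, and using $\eta n\le2\eta_0$, gives

$$\|R_i\|\lesssim\eta\sum_{t\in B_i}\|z_t-X_i\|^2+W_i^2.$$

This bound thus holds in both cases. By (8), $\mathbb E\|R_i\|\lesssim E_i$.

*Step 4: summation.* The function $\sqrt\varphi$ is subadditive, and $\varphi(y)\le\min\{L^2\|y\|^2,2\sigma L\|y\|\}$. Summing (10) over $h\le i<l$ therefore gives

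$$\mathbb E\varphi(X_l-X_h)\le3L^2\,\mathbb E\|r_l-r_h\|^2+3L^2\sum_{i=h}^{l-1}\mathbb E\|m_i\|^2+6\sigma L\sum_{i=h}^{l-1}\mathbb E\|R_i\|\lesssim\sum_{i=h}^{l-1}E_i.$$

The intervals in $V(k)$ do not overlap, so $V(k)\lesssim\sum_iE_i\lesssim1$. ∎

### A.3 Proof of Theorem 2

Put $u_0:=d_0-\nabla f(x_0)$ and $u_t:=c_t-\nabla f(x_t)+\nabla f(x_{t^-})$. Then $\mathbb E\|u_0\|^2\le\tau/3$.

For $t\ge1$, condition on the history just before $c_t$ is sampled. Then $u_t$ is centered, and its second moment is at most $w_{j(t)}\tau$:

- If $b_t\ge1$, the variance is at most $\varphi(x_t-x_{t^-})/b_t=w_{j(t)}\tau$.
- If $0<b_t<1$, then $\varphi(x_t-x_{t^-})<\sigma^2$, so it equals $L^2\|x_t-x_{t^-}\|^2$. By Assumption 2, the second moment of $c_t$ is at most $\varphi(x_t-x_{t^-})/b_t=w_{j(t)}\tau$.
- If $b_t=0$, then $x_t=x_{t^-}$ and $u_t=0$.

Unrolling (3) expresses $d_t-\nabla f(x_t)$ as the sum of $u_s$ over the chain $t,t^-,\dots,0$. This chain is deterministic, and its nonzero members have distinct levels. The summands are martingale differences, so they are orthogonal even though later iterates depend on earlier errors. Hence

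$$\mathbb E\|d_t-\nabla f(x_t)\|^2\le\tau/3+\tau\sum_jw_j\le\tau.$$

Initialization costs at most $4\sigma^2/\tau$ evaluations. Step $t$ costs at most $4b_t$ in conditional expectation. The intervals $[t^-,t]$ of level $j$ are among those in $V(2^j)$, which proves the bound on $\mathbb EQ$.

Under Assumption 4, Theorem 1 and $w_j\ge1/(3J)$ give $\sum_jV(2^j)/w_j\lesssim J^2$.

In general, Theorem 1 gives $V(2^j)\lesssim1+T^{1/4}2^{-|j-j_*|}$. Using one part of $w_j$ for each term,

$$\sum_j\frac{V(2^j)}{w_j}\lesssim J^2+T^{1/4}\sum_j2^{-|j-j_*|/2}\lesssim T^{1/4}.\qquad∎$$

### A.4 Proof of Theorem 3

**Construction.** Let $x=(u,v)\in\mathbb R^m\times\mathbb R^m$ and $x_0=0$. Choose $m\ge50T^2$ large enough that $(102N+1)e^{-m/2}\le0.01$. Set

$$K=\lceil T^{2/3}\rceil,\quad s^2=\frac KN,\quad a=\frac{L\eta}2,\quad\beta=\min\Big\{\frac1{16},\frac\sigma L\Big\},\quad\nu=\frac\beta{3\sqrt m}.$$

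Then $s\le1$ and $s^2=O(T^{-1/3})$.

Let $\psi(u):=u/\sqrt{1+\|u\|^2}$. Its Jacobian is $D\psi=(I-\psi\psi^\top)/\sqrt{1+\|u\|^2}$. Thus $\|\psi\|\le1$, $\|D\psi\|\le1$ and $\|D^2\psi\|\le3$. For a matrix $B$, the function $h_B(x):=\langle\psi(v),B\psi(u)\rangle$ therefore satisfies

$$\|\nabla h_B(x)\|^2\le\|B\|^2\min\{2,\|x\|^2\},\qquad\|\nabla^2h_B(x)\|\le4\|B\|.\tag{11}$$

A minibatch is an independent pair $\xi=(\zeta,Z)$. Here $\zeta$ is uniform on $\{\pm\frac\sigma2e_i:i\le m\}$, and $Z=Z'\mathbf 1\{\|Z'\|\le\beta\}$, where $Z'$ is $m\times m$ with i.i.d. $\mathcal N(0,\nu^2)$ entries. The family is indexed by matrices $A$ with $\|A\|\le s\beta$, and has minibatch losses

$$f_\xi(x)=\frac L2\Big(\frac{\|x\|^2}2+h_{A+Z}(x)\Big)+\langle\zeta,u\rangle.$$

By symmetry, $f=\frac L2(\frac12\|x\|^2+h_A)$. By (11), the Hessian of $f_\xi$ lies between $\frac L4I$ and $\frac{3L}4I$. The gradient variance is at most $L^2\beta^2/2+\sigma^2/4\le\sigma^2$. Since $\nabla f(0)=0$, the family has the stated properties.

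**Step 1: the iterates follow a walk that does not depend on $A$.** Define $\bar u_0=0$, $\bar u_{t+1}=(1-a)\bar u_t-\eta\zeta_t$, and $\bar x_t=(\bar u_t,0)$. Let $y_t$ be unperturbed SGD from $0$ on the same training minibatches.

The map $y\mapsto y-\eta\nabla f_\xi(y)$ is $(1-a/2)$-Lipschitz. Hence, for any perturbations,

$$\|x_{t+1}-y_{t+1}\|\le(1-a/2)\|x_t-y_t\|+3a\rho/2,$$

and so $\|x_t-y_t\|\le3\rho$.

Since $\zeta_t$ is centered and independent of $(y_t,Z_t)$, the same contraction gives $\mathbb E\|y_{t+1}\|^2\le(1-a/2)\mathbb E\|y_t\|^2+\eta^2\sigma^2/4$. Thus $\mathbb E\|y_t\|^2=O(\eta)$.

The difference $\delta_t:=y_t-\bar x_t$ obeys

$$\delta_{t+1}=(1-a)\delta_t-a\nabla h_A(y_t)-a\nabla h_{Z_t}(y_t).$$

The last term is conditionally centered. Convexity of the squared norm and (11) yield

$$\mathbb E\|\delta_{t+1}\|^2\le(1-a)\mathbb E\|\delta_t\|^2+(as^2+a^2)\,\mathbb E\|y_t\|^2.$$

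Consequently, uniformly over $A$, $t$ and the scheme,

$$\mathbb E\|x_t-\bar x_t\|^2\lesssim\rho^2+\eta(s^2+\eta)\lesssim T^{-5/6}.\tag{12}$$

**Step 2: reduction to estimating $A\bar u_t$.** Let $d_t^v$ be the $v$-block of $d_t$, and put $q_t:=\frac2Ld_t^v-v_t$. Define

$$X:=\frac1T\sum_{t<T}\|q_t-A\bar u_t\|^2,\qquad R:=\frac1T\sum_{t<T}\|D\psi(v_t)A\psi(u_t)-A\bar u_t\|^2.$$

The $v$-block of $\nabla f(x_t)$ is $\frac L2(v_t+D\psi(v_t)A\psi(u_t))$. Therefore

$$\frac1T\sum_{t<T}\|d_t-\nabla f(x_t)\|^2\ge\frac{L^2}4\Big(\frac X2-R\Big).\tag{13}$$

The derivative bounds on $\psi$ give

$$\|D\psi(v_t)A\psi(u_t)-A\bar u_t\|\le s\big(3\|v_t\|+\|u_t-\bar u_t\|+\tfrac32\|\bar u_t\|^2\big).$$

Let $\mathcal D$ be the event that $\zeta_0,\dots,\zeta_{T-1}$ lie on distinct axes. Then $\mathbb P(\mathcal D)\ge1-T^2/(2m)\ge0.99$. On $\mathcal D$, we have $\|\bar u_t\|^2\le\eta^2\sigma^2/(4a)=O(\eta)$. With (12), this gives

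$$\mathbb E[R\mathbf 1_{\mathcal D}]\lesssim s^2T^{-5/6}\lesssim T^{-1/6}/N.$$

For large $T$, Markov's inequality yields

$$\mathbb P(\mathcal D,\ R>1/N)\le0.01.\tag{14}$$

**Step 3: the spectrum of the walk.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C:=\frac1T\sum_{t<T}\bar u_t\bar u_t^\top$. On $\mathcal D$,

$$[\bar u_1,\dots,\bar u_{T-1}]=-\frac{\eta\sigma}2\,U\big(I-(1-a)F\big)^{-1},$$

where $U$ has orthonormal columns and $F$ is the upper shift matrix of size $T-1$.

The $k$th smallest singular value of the difference matrix $I-F$ is $2\sin\frac{(2k-1)\pi}{2(2T-1)}\le\pi k/T$. Adding $aF$ changes it by at most $a$. Since $aT=O(\sqrt T)$ and $K\ge T^{2/3}$, for large $T$ we get

$$\sum_{k=1}^K\sqrt{\lambda_k}\ge\sum_{k=1}^K\frac{\eta_0\sigma}{2(aT+\pi k)}\ge c_1\log T.\tag{15}$$

**Step 4: a Gaussian experiment.** Replace $A$ by a matrix $A'$ with i.i.d. $\mathcal N(0,s^2\nu^2)$ entries, and replace every $Z_i$ by $Z_i'$. Stop the scheme if it attempts more than $Q_0:=101N$ evaluations, counting the descent steps, and in that case set all $q_t=0$. Let $X'$ be the resulting value of $X$.

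Condition on all $\zeta_i$ and on the scheme's private randomness. An evaluation at $(u,v)$ on minibatch $i$ is determined by $(A'+Z_i')\psi(u)$ and $(A'+Z_i')^\top\psi(v)$. Reveal these $2m$ linear functionals one at a time. Orthonormalize each against the earlier functionals on the same minibatch, and discard it if it lies in their span.

Each remaining observation has the form $\langle W_l,A'+Z_i'\rangle$, where $W_l$ has unit Frobenius norm and is determined by the past. By induction, given $A'$ and the past, the unobserved components of the $Z_i'$ remain independent isotropic Gaussians. The observation thus has conditional law $\mathcal N(\langle W_l,A'\rangle,\nu^2)$.

Multiplying these likelihoods shows that the posterior of $A'$, viewed in $\mathbb R^{m^2}$, is Gaussian with precision

$$\Lambda=\nu^{-2}\Big(s^{-2}I+\sum_lW_l\otimes W_l\Big).$$

The sum has at most $2mQ_0$ terms.

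Let $P$ project onto the top $K$ eigenvectors of $C$. Let $\mathcal C$ and $\mathcal P$ be the operators $B\mapsto BC$ and $B\mapsto BP$ on matrices. Whatever the scheme outputs, the posterior mean of $X'$ is at least its variance part, $\operatorname{tr}(\mathcal C\Lambda^{-1})$. By Cauchy–Schwarz,

$$\operatorname{tr}(\mathcal C\Lambda^{-1})\operatorname{tr}(\mathcal P\Lambda)\ge\big(\operatorname{tr}(\mathcal C^{1/2}\mathcal P)\big)^2=m^2\Big(\sum_{k\le K}\sqrt{\lambda_k}\Big)^2.$$

Moreover,

$$\operatorname{tr}(\mathcal P\Lambda)\le\nu^{-2}(mK/s^2+2mQ_0)=203\,mN/\nu^2.$$

Since $m\nu^2=\beta^2/9$, (15) shows that on $\mathcal D$ the posterior mean of $X'$ is at least $2c_2\log^2T/N$, for a constant $c_2>0$.

Under the posterior, $X'$ is a sum of squares of Gaussian variables. Every Gaussian $Y$, centered or not, satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Minkowski's inequality, the posterior second moment of $X'$ is at most three times its squared mean. The Paley–Zygmund inequality then shows that $X'$ is at least half its posterior mean with probability at least $1/12$. Therefore

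$$\mathbb P\big(\mathcal D,\ X'\ge c_2\log^2T/N\big)\ge0.99/12>0.08.\tag{16}$$

**Step 5: return to the admissible family.** Couple the two experiments by taking $A=A'\mathbf 1\{\|A'\|\le s\beta\}$. By relabeling, assume that non-training minibatches are first accessed in order. Before stopping, only the first $T+Q_0\le102N$ minibatches can be used.

An $m\times m$ standard Gaussian matrix has norm above $3\sqrt m$ with probability at most $e^{-m/2}$ (Davidson and Szarek, 2001, Theorem II.13). So the probability that $A'$ or any of these minibatches is truncated is at most $0.01$. In the admissible experiment, Markov's inequality gives $\mathbb P(Q>100N)\le0.01$. Outside these two events, the experiments coincide.

By (14) and (16), with probability at least $0.05$ we have both $X\ge c_2\log^2T/N$ and $R\le1/N$. For large $T$, (13) then gives the claimed bound on average over $A$. It therefore holds for some admissible $A$. ∎

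### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Put $e_t:=d_t-\nabla f(x_t)$. Since $\mathcal L_t(v)=f(x_t)+\rho\|v\|$, the stability error is at most $\rho\|e_t\|$.

Also $\langle\nabla f(x_t),\epsilon_t\rangle\ge\rho\|d_t\|-\rho\|e_t\|$. Smoothness therefore gives

$$\max_{\|\epsilon\|\le\rho}f(x_t+\epsilon)-f(z_t)\le\rho\|\nabla f(x_t)\|-\langle\nabla f(x_t),\epsilon_t\rangle+L\rho^2\le2\rho\|e_t\|+L\rho^2.$$

Both claims follow from $\mathbb E\|e_t\|\le\sqrt\tau$. ∎

*Proof of Corollary 2.* Each level costs at most $2T/k_0$ evaluations, so $Q\le T/2+2JT/k_0\le T$.

Let $s(t)$ be the last multiple of $k_0$ not exceeding $t$. A level-$j$ correction at time $r$ has conditional variance at most $k_02^{-j}\varphi(x_r-x_{r^-})$. It enters $d_t$ only when $r\le t<r+2^j$. Orthogonality and Theorem 1 give

$$\sum_{t<T}\mathbb E\|d_t-\nabla f(x_{s(t)})\|^2\le3\sigma^2+k_0\sum_{j<J}V(2^j)\lesssim J^2.$$

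By (4),

$$\sum_{t<T}\mathbb E\|x_t-x_{s(t)}\|^2\le2\eta k_0^2G+2\eta_0^2\sigma^2k_0\lesssim J^2.$$

Combine the two bounds using smoothness, and divide by $T$. ∎

### A.6 Proofs of the propositions

*Proof of Proposition 1.* We first show that $f(x)/\|x\|\to\infty$. Otherwise, there are $C>0$ and points with $\|x_k\|\to\infty$ and $f(x_k)-f^*\le C\|x_k\|$. A minimizer $y_k$ of $f(y)+2C\|y-x_k\|$ satisfies $\|y_k-x_k\|\le\|x_k\|/2$ and $\|\nabla f(y_k)\|\le2C$. This contradicts the growth of the gradient. Hence every tilt of $f$ attains its minimum and satisfies Assumptions 1–3.

By Rademacher's theorem, the Lipschitz map $\nabla f$ is differentiable outside a null set, and the image of that set is null. By the area formula, the set where its derivative is singular also has null image. Take $a$ outside both images, and let $S_a:=\{x:\nabla f(x)=a\}$.

Each $p\in S_a$ has an open neighborhood on which $\|\nabla f(x)-a\|\ge\mu_p\|x-p\|$, for some $\mu_p>0$. Thus $S_a$ is compact and discrete, hence finite. Outside these neighborhoods, $\|\nabla f-a\|$ has a positive lower bound, by continuity and growth. Choose $\gamma$ below that bound and $\mu=\min_p\mu_p$. Assumption 4(b) follows. ∎

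*Proof of Proposition 2.* Let $\bar x_t,\bar d_t$ denote the run with $\rho=0$ and the same noise. Induction gives $|x_t-\bar x_t|\le\rho$ and $|d_t-\bar d_t|\le\rho$.

The error $\bar d_t-\bar x_t$ is affine in the independent signs. The coefficient of $\zeta_t$ is $\theta$. For $1\le k\le t$, the coefficient of $\zeta_{t-k}$ is

$$\theta(1-\theta)^k+\eta(1-\eta)^{k-1}-\theta\eta\sum_{l=0}^{k-1}(1-\theta)^l(1-\eta)^{k-1-l}.$$

Assume $\eta\le1/4$ and put $h=\max\{\theta,\eta\}$. For $k\le1/(4h)$, this coefficient is at least $\frac34(\theta+\eta)-\theta\eta k\ge3h/4$.

If $h\le1/4$, there are at least $1/(8h)$ such $k$, so the variance is at least $h/16$. If $h>1/4$, the coefficient of $\zeta_t$ alone contributes at least $1/16$. In both cases the variance is at least $\eta/16$.

The root MSE of $d_t$ is therefore at least $\sqrt\eta/4-2\rho$, which exceeds $\sqrt\eta/8$ for large $T$. ∎
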